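# Intervention Generalization under Feedback: A View from Differential Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional factor models predict untried combinations of interventions: if $d$ binary interventions act on separate factors, $d+1$ experiments suffice. These models are motivated by systems with feedback. We ask how many experiments are needed when the interventions act on separate *equations* of such a system, with the equations otherwise unrestricted. The factorization then generically fails, and no product or ratio of observed densities gives an unseen one. We show that $2m+1$ explicit experiments nevertheless identify all $2^d$ regimes of a generic smooth system of $m$ variables, provided $d$ is not too small. Each intervention may rewrite a block of equations with dependent noises; for blocks of size $b$, it is enough that $d\ge 2\lceil\log_2 b\rceil+4$. The identifying formula corrects the factor-model prediction by a determinant computed from derivatives of the training densities. Among formulas that use finitely many derivatives, $2m+1$ is exactly optimal.

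## 1 Introduction

A laboratory with $d$ perturbations can rarely afford all $2^d$ combinations. Bravo-Hermsdorff et al. [1] address this with the *interventional factor model* (IFM),
$$p(x;\sigma)\propto\prod_k f_k(x_{S_k};\sigma_{F_k}).$$
They recover unseen regimes by *PR-transformations*, which are products of real powers of the training densities. If no factor contains two intervention variables, the baseline and the $d$ single interventions are enough.

Their motivating systems have feedback, hidden variables, and interventions that target sets of variables. In such a system an intervention replaces some equilibrium equations, and the Jacobian determinant of those equations couples all interventions in the density. The theorems of [1] take the factorization as given. We ask what it costs to do without it: *which count replaces $d+1$ when the equations are modular but the density is not?*

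We make three contributions. (1) We give a linear-algebraic condition under which a design identifies every regime of a generic feedback system. (2) We construct designs of size $2m+1$ that meet it. (3) We prove that no smaller design admits formulas in finitely many derivatives of the training densities. For example, twenty interventions that each target five variables require 201 of the $2^{20}$ experiments.

## 2 Problem Statement

**Data assumptions.** The coordinates of $X\in\mathbb R^m$ are split into blocks $B_1,\dots,B_d$ of known sizes $b_i$, with $b:=\max_i b_i$. The variable $\sigma_i\in\{0,1\}$ selects one of two unknown $C^\infty$ mechanisms $g_i^0,g_i^1:\mathbb R^m\to(0,1)^{b_i}$. Under regime $\sigma$ we observe the solution of
$$g_i^{\sigma_i}(X)=U_i,\qquad i=1,\dots,d,$$
where $U$ is uniform on $(0,1)^m$. This is a *feedback system* if each stacked map $g^\sigma$ is an orientation-preserving diffeomorphism onto $(0,1)^m$.

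One example is $X_{B_i}=h_i^{\sigma_i}(X)+\varepsilon_i$, where the $h_i^s$ are smooth contractions in the maximum norm and the $\varepsilon_i$ are independent nondegenerate Gaussian vectors. Noises within a block may be correlated, as under hidden confounding. The definition itself requires neither additivity, Gaussianity nor weak feedback.

**Background and notation.** We identify a regime with the set $S=\{i:\sigma_i=1\}$. Its density is $p_S=\det(\partial g^\sigma/\partial x)$. Let $u$ and $v$ be the stacked maps for $S=\emptyset$ and $S=[d]$, and put
$$K:=\frac{\partial v}{\partial x}\Big(\frac{\partial u}{\partial x}\Big)^{-1}.$$
Write $K[S]$ for the principal submatrix on the blocks in $S$. The chain rule gives
$$r_S:=p_S/p_\emptyset=\det K[S].\tag{1}$$

A system is *generic* if every nonzero polynomial over $\mathbb Q$ in the partial derivatives of $(u,v)$ is nonzero on a dense set of points $x$. Generic systems are residual, and hence dense, among all feedback systems (Appendix A).

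**Problem statement.** A design $\Sigma_{\rm train}$ *identifies* a system if every feedback system with the same training densities, generic or not, has the same density in every regime. This also identifies $\mathbb E[Y;\sigma^\star]$ for any bounded outcome with $Y\perp\!\!\!\perp\sigma\mid X$.

As in [1], necessity is studied within a class of formulas. A *local formula* for $p_S$ is an identity
$$\nabla\log p_S(x)=\Psi\big(x,\ \text{the training densities and finitely many of their derivatives at }x\big),$$
with $\Psi$ continuously differentiable. It need only hold when $x$ and the relevant derivatives of $(u,v)$ lie in some nonempty open set. PR-transformations are a special case.

**Scope and limitations.** The results concern population densities, and we make no finite-sample claims. Noises in different blocks must be independent. The lower bound does not exclude arguments that use the densities globally.

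Some exceptional set is unavoidable, since two systems can agree on all regimes but one (Appendix A). Systems with a sparse graph are not generic in our sense. They are covered whenever the observable quantity $\Delta$ of Theorem 3.2 is nonzero on a dense set, but we do not determine for which graphs this happens.

## 3 Feedback Systems: Identification

If the system is acyclic, or is linear up to a transformation of each noise vector, the determinant factorizes and
$$p_S\propto p_\emptyset\prod_{i\in S}r_{\{i\}}.$$
This is the IFM prediction. In general, no relation of this kind holds.

**Proposition 3.1.** *For a generic feedback system, $\prod_{S\subseteq[d]}p_S^{q_S}$ is constant only if all the real exponents $q_S$ vanish. Hence no unseen regime is a PR-transformation of the others, and every IFM for the system has a factor containing all $d$ intervention variables.*

**Identification: preliminaries.** Take $d=m=3$ and observe every regime except $\{1,2,3\}$. By (1), the data at a point give $K_{ii}$ and $K_{ij}K_{ji}$. The missing determinant involves the sum of $K_{12}K_{23}K_{31}$ and $K_{13}K_{32}K_{21}$, of which we know only the product.

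However, the seven densities are built from six unknown functions, so they satisfy a universal partial differential equation. The highest-order part of its linearization is observable. We will show that it reveals the directions in which each noise moves $X$, and these directions supply the missing term.

### 3.1 Algebraic Formulation

Let $R_S:=\partial\det K[S]/\partial K$. This $m\times m$ matrix is $r_SK[S]^{-\top}$ padded with zeros.

**Theorem 3.2.** *Let $\Sigma_{\rm train}=\{\emptyset\}\cup\mathcal S$, where $\mathcal S$ consists of $2m$ nonempty sets. Assume that:*

*i) $\mathcal S$ contains all singletons, every pair lies in some member of $\mathcal S$, and each $i$ lies in at most $m$ members;*

*ii) for some $K$ and some $\xi',\xi''\in\mathbb R^m$, the vectors $(R_S\xi',R_S\xi'')$, $S\in\mathcal S$, form a basis of $\mathbb R^{2m}$;*

*iii) for some $K$, the only linear forms $\lambda_S$ with $\sum_{S\in\mathcal S}\lambda_S(\xi)R_S\xi\equiv0$ are $\lambda_S=0$.*

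*Then there is a matrix $J$ of rational functions of the training densities and their derivatives of order at most $2m^2$ such that, for all $S\subseteq[d]$,*
$$p_S=\Big(p_\emptyset\prod_{i\in S}r_{\{i\}}\Big)\,\frac{\det J[S]}{\prod_{i\in S}\det J[\{i\}]}.\tag{2}$$
*Clearing denominators gives identities $\Delta\,p_S=\Phi_S$ that hold for all feedback systems, with $\Delta$ and $\Phi_S$ polynomial in those densities and derivatives. The design identifies every system for which $\Delta\neq0$ on a dense set, and this includes every generic system.*

(All proofs are in the appendices.) For analytic mechanisms, it is enough that $\Delta\ne0$ at one point.

### 3.2 Optimal Designs

Read block indices modulo $d$. In each construction below, block $i$ *owns* a list of $2b_i$ sets contained in $\{i,\dots,i+\kappa\}$.

**Design A (equal sizes).** Put $\kappa=\lceil\log_2 2b\rceil$. For $n=0,\dots,2b-1$, write $n=\sum_{j=1}^\kappa n_j2^{j-1}$ in binary. Block $i$ owns $\{i\}\cup\{i+j:n_j=1\}$.

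**Design B (arbitrary sizes).** Put $\kappa=4b-3$. Block $i$ owns $\{i\}$ and the pairs $\{i,i+j\}$ for $j=1,3,\dots,4b_i-3$.

In both designs, replace the last set owned by block 1 with $[d]$, and add the baseline. For $b=1$ the designs coincide. They consist of the baseline, the single interventions, the $d-1$ adjacent pairs along a path, and the regime with everything switched on.

**Theorem 3.3.** *Design A satisfies the conditions of Theorem 3.2 if $d\ge2\lceil\log_2b\rceil+4$. Design B satisfies them if $d\ge12b-8$. For $d=m=3$, so does the design omitting only $\{1,2,3\}$.*

**Theorem 3.4.** *Suppose that every regime has a local formula in terms of $\Sigma_{\rm train}$.*

*i) If the block sizes admit a design as in Theorem 3.2, then $|\Sigma_{\rm train}|\ge2m+1$.*

*ii) If all blocks have size $b$ and $d\le\log_2b+1$, then $|\Sigma_{\rm train}|=2^d$.*

The optimal count for local formulas is therefore exactly $2m+1$ throughout the range of Theorem 3.3. With one variable per intervention, it is $2d+1$ for every $d\ge3$. Part ii) shows that the logarithmic threshold of Design A is necessary up to an asymptotic factor of two.

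## 4 Reconstruction Algorithm

The matrix $J$ is obtained by a symbolic computation that depends only on the design and the block sizes.

**Elimination.** Find a nonzero polynomial $\Pi$ over $\mathbb Q$, of least total degree, that vanishes identically on the derivatives of orders $0,\dots,2m^2$ of $p_\emptyset$ and $(r_S)_{S\in\mathcal S}$. Let $\nu$ be the highest order to which any $r_S$ occurs in $\Pi$, and set
$$y_S(\zeta):=\sum_{|\alpha|=\nu}\frac{\partial\Pi}{\partial(\partial^\alpha r_S)}\,\zeta^\alpha .$$

**Noise directions.** For each $i$, solve the linear system
$$\sum_{S\in\mathcal S,\ S\ni i}y_S(\zeta)\,W_S\zeta\equiv0\tag{3}$$
for row vectors $W_S$ of length $m$. Its solution space has dimension $b_i$. Stack the $S$-components of a basis into row block $i$ of an $m\times m$ matrix $A_S$, using zeros when $i\notin S$.

**Assembly.** Put $A:=\sum_iA_{\{i\}}$ and
$$J[S]:=r_S\big((A_SA^{-1})[S]\big)^{-1},\qquad S\in\mathcal S.\tag{4}$$
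These prescriptions agree on overlaps and determine $J$.

This procedure certifies identification and is not proposed as an estimator. By Theorem 3.2, any feedback system that exactly fits the training densities of a generic system makes the same predictions.

## 5 Related Work

Joint effects can be recovered from single interventions in acyclic models under additivity assumptions [2, 3]. Linear cyclic models with hidden variables are treated in [4, 5]. Nonlinear cyclic models are fitted through the Jacobian likelihood in [6, 7], with structure learning as the goal. Matzkin [8] uses derivatives of densities to identify simultaneous equations with continuous exogenous covariates. The count $2m+1$ also appears in nonlinear ICA [9], where the mixing map is fixed and its Jacobian cancels from density ratios. We know of no earlier optimal count for unrestricted changes of mechanism under feedback.

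For $b=1$, equation (1) connects our problem to the reconstruction of a matrix from its principal minors. Aravind et al. [10] show that minors of order at most four determine the rest for a broad class of dense matrices. The principal minors have $d^2-d+1$ degrees of freedom [11], so recovering them one point at a time requires quadratically many regimes. Our linear count uses the fact that $K$ is a Jacobian.

Differential elimination is an established tool for identifiability in ordinary differential equations [12, 13]. Sontag [14] bounds the number of experiments for finitely many unknown parameters. Step 3 of Appendix B is a form of the Hilbert–Burch theorem [15]. Our lower bound rests on the phenomenon behind Janet's conjecture on square linear systems, proved by Johnson [16]. We prove the special cases we need.

## 6 Conclusion

Nonlinear feedback generically destroys every product-and-ratio relation between regimes. It still permits generalization from $2m+1$ experiments, and this is optimal for local formulas. Open problems include: *i)* the exact count for prescribed sparse graphs; *ii)* the range of $d$ between Theorems 3.3 and 3.4 ii); *iii)* lower bounds for nonlocal arguments; and *iv)* stable estimators.

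## References

[1] G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler, R. Silva. Intervention generalization: A view from factor graph models. *NeurIPS*, 2023.

[2] S. Saengkyongam, R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*, 2020.

[3] A. Kekić, S. H. Garrido Mejia, B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945, 2025.

[4] A. Hyttinen, F. Eberhardt, P. O. Hoyer. Learning linear cyclic causal models with latent variables. *JMLR* 13, 2012.

[5] D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

[6] J. Mooij, T. Heskes. Cyclic causal discovery from continuous equilibrium data. *UAI*, 2013.

[7] A. Turkoglu, M. G. Sethuraman, F. Fekri. SCOUT: Cyclic causal discovery under soft interventions with unknown targets. arXiv:2605.16620, 2026.

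[8] R. L. Matzkin. Identification in nonparametric simultaneous equations models. *Econometrica* 76, 2008.

[9] A. Hyvärinen, H. Sasaki, R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

[10] A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, C. Saha. Learning read-once determinants and the principal minor assignment problem. arXiv:2603.04255, 2026.

[11] S. Lin, B. Sturmfels. Polynomial relations among principal minors of a 4×4-matrix. *J. Algebra* 322, 2009.

[12] L. Ljung, T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica* 30, 1994.

[13] T. E. Loman, A. P. Browning, R. E. Baker. Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289, 2026.

[14] E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

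[15] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[16] J. Johnson. Systems of n partial differential equations in n unknown functions: the conjecture of M. Janet. *Trans. AMS* 242, 1978.

[17] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[18] J. C. McConnell, J. C. Robson. *Noncommutative Noetherian Rings*. AMS, 2001.

## A Background and Further Examples

**Background.** Treat the derivatives $\partial^\alpha u_a,\partial^\alpha v_a$, $|\alpha|\ge1$, as independent indeterminates, and let $\mathcal E$ be the field they generate over $\mathbb Q$. It carries the derivations $\partial_1,\dots,\partial_m$.

Let $\mathcal O=\mathcal E[\partial_1,\dots,\partial_m]$ be the ring of linear differential operators. Principal symbols, obtained by replacing $\partial$ with $\zeta$ in the top-order terms, are multiplicative. The ring $\mathcal O$ is a Noetherian domain and so has a skew field of fractions [18, Chs. 1–2].

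The *linearization* $\ell_f\in\mathcal O^{2m}$ of $f\in\mathcal E$ is the row of operators taking a variation of $(u,v)$ to the first variation of $f$. It obeys the chain rule, and $\ell_{\partial_kf}=\partial_k\circ\ell_f$. Thus, if $f$ is rational in $f_1,\dots,f_t$ and their derivatives, then $\ell_f\in\sum_j\mathcal O\ell_{f_j}$.

The vector fields $D_c:=\partial/\partial u_c$ commute, and $K_{ac}=D_cv_a$. Let $D$ be the invertible matrix whose rows are their coefficients. The symbol of $D_c$ is then $\xi_c$, where $\xi:=D\zeta$.

**Generic systems are residual.** In the strong Whitney $C^\infty$ topology, spaces of smooth maps are Baire and diffeomorphisms form an open set [17, Ch. 2]. Feedback systems therefore form a Baire space. Fix a nonzero polynomial in the derivatives and a point $x\in\mathbb Q^m$. Nonvanishing at $x$ is an open condition. It is also dense, because adding small polynomials times a bump function varies finitely many derivatives at $x$ freely. There are countably many such conditions.

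**Proof of Proposition 3.1.** The only elements of $\mathcal E$ killed by $\partial_1$ are rational numbers. Indeed, for nonconstant $f$, choose an indeterminate of highest order on which $f$ depends. Its $\partial_1$-derivative occurs in $\partial_1f$ with nonzero coefficient.

Suppose that the $\partial_1$-Wronskian of the $2^d$ elements $\partial_1p_S/p_S$ vanishes in $\mathcal E$. These elements are then linearly dependent over $\mathbb Q$, so a nontrivial product of integer powers of the $p_S$ is constant. This is impossible, since the $p_S$ are irreducible determinants in different sets of indeterminates.

The Wronskian is therefore nonzero somewhere for a generic system, which excludes any real relation. An IFM with all $F_k\ne[d]$ would give such a relation with $q_S=(-1)^{|S|}$. $\Box$

**Example: exceptional systems exist.** Let $d\ge3$, identify $\mathbb R^m$ with the open cube, and let $z_i$ be the first coordinate of block $i$. Leave the other coordinates unchanged in all mechanisms. Take a $C^2$-small smooth function $\beta(s,t)$ with compact support in $(0,1)^2$ and with $\beta_{ss}=0\ne\beta_{tt}$ at the centre. Write $\beta^i=\beta(z_i,z_{i+1})$.

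Define two systems by taking the first components of $(g_i^0,g_i^1)$ to be
$$(z_i,\ z_i+\beta^i_t)\qquad\text{and}\qquad(z_{i+1},\ z_{i+1}+\beta^i_s),$$
respectively. In the second, reflect one noise coordinate if needed to fix the orientation.

For $S\ne[d]$, both matrices $K[S]$ are triangular after reordering, and both systems give $p_S=\prod_{i\in S}(1+\beta^i_{st})$. For $S=[d]$ they have the additional terms $(-1)^{d-1}\prod_i\beta^i_{tt}$ and $(-1)^{d-1}\prod_i\beta^i_{ss}$, which differ. By relabelling levels, any regime can be made the exceptional one.

## B Proof of Theorem 3.2

For any family $\mathcal S$ of nonempty sets, let $N(\xi)$ have columns $R_S\xi$, and let $Z$ have columns $z_S:=(D_cr_S)_{c\le m}$. Define
$$M(\xi):=\begin{pmatrix}N(\xi)&0\\ Z&\xi\end{pmatrix}.$$

**Lemma B.1.** *Suppose $Q_0\ell_{p_\emptyset}+\sum_{S\in\mathcal S}Q_S\ell_{r_S}=0$, with operators in $\mathcal O$ that are not all zero. Then some $Q_S$ is nonzero. Let $\nu$ be the largest order of the $Q_S$, and $y_S$ their symbols of order $\nu$. There is a polynomial $y_0$ with $M(\xi)\binom{y}{y_0}=0$.*

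*Proof.* Varying $v_a$ by $\phi$ fixes $p_\emptyset$ and varies $r_S$ by $\sum_c(R_S)_{ac}D_c\phi$.

Next vary $(u,v)$ by $\phi\,D_c(u,v)$. Then $p_\emptyset$ varies by $p_\emptyset D_c\phi$, and $K_{ae}$ varies by
$$D_e(\phi K_{ac})-K_{ac}D_e\phi=\phi\,D_cK_{ae}.$$
So $r_S$ varies by $\phi\,D_cr_S$. For all $a$ and $c$ we obtain
$$\sum_SQ_S\circ\sum_e(R_S)_{ae}D_e=0,\qquad Q_0\circ p_\emptyset D_c+\sum_SQ_S\circ Z_{cS}=0.$$
The second identity shows that some $Q_S$ is nonzero and that $Q_0$ is zero or has order below $\nu$. Take symbols of order $\nu+1$ in the first identity and of order $\nu$ in the second. $\Box$

Now let $\mathcal S$ be as in the theorem. Let $\mathcal F\subseteq\mathcal E$ be the field generated by the derivatives of orders $0,\dots,n$ of $p_\emptyset$ and $(r_S)_{S\in\mathcal S}$, where $n=2m^2$.

There are $(2m+1)\binom{n+m}{m}$ generators, and they involve fewer than $2m\binom{n+1+m}{m}$ indeterminates. Since $(2m+1)(n+1)>2m(n+1+m)$, the relation $\Pi$ of Section 4 exists. By minimality of its degree, its nonzero partial derivatives remain nonzero in $\mathcal F$. Linearizing $\Pi=0$ gives a relation as in Lemma B.1, whose symbols are the polynomials $y_S\in\mathcal F[\zeta]$ of Section 4.

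Conditions ii) and iii) assert that certain minors are nonzero, so they hold for the indeterminate matrix $K$. In ii) we may take $\xi',\xi''$ rational.

**Step 1: the entries of $Z$ are algebraically independent over $\mathbb Q(K)$.** Put $H_{ace}=D_eD_cv_a$, which is symmetric in $c,e$. The $K_{ac}$ and the $H_{ace}$ with $c\le e$ are algebraically independent, as one sees by specializing to $u=x$. The entries
$$Z_{eS}=\sum_{a,c}(R_S)_{ac}H_{ace}$$
are linear forms in $H$ over $\mathbb Q(K)$.

A linear relation $\sum_{e,S}\lambda_{Se}Z_{eS}=0$ says that $\sum_S\lambda_{Se}(R_S)_{ac}$ is skew in $(c,e)$ for each $a$. This is the identity $\sum_S\lambda_S(\xi)R_S\xi\equiv0$, so $\lambda=0$ by iii). Linearly independent linear forms are algebraically independent.

**Step 2: the maximal minors of $M(\xi)$ have no common factor.** The matrix $M$ has size $2m\times(2m+1)$. Work over an algebraic closure, and let $\xi$ range over the projective line spanned by $\xi',\xi''$. By ii), $N(\xi)$ has rank $m$ at every point of this line.

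At such a point, $M(\xi)$ loses rank exactly when the map induced by $Z$ from $\ker N(\xi)$ to $m$-space modulo $\xi$ is not onto. This map is an $(m-1)\times m$ matrix, so the condition has codimension two in $Z$. As $\xi$ moves along the line, the bad matrices $Z$ stay in a proper subvariety defined over $\mathbb Q(K)$. By Step 1, our $Z$ avoids it.

Hence $M$ has full row rank on the whole line. Its maximal minors are homogeneous, so a nonconstant common factor would have a zero on the line. There is therefore no such factor.

**Step 3: all linear relations on $y$.** Suppose $w_S\in\mathcal E^m$ satisfy $\sum_Sy_S\,w_S^\top\xi\equiv0$. Over $\mathcal E(\xi)$, the kernel of $M$ is spanned by $(y,y_0)$. Therefore
$$\big((w_S^\top\xi)_S,\ 0\big)=(\gamma^\top,\eta^\top)\,M(\xi)$$
for unique vectors $\gamma,\eta$ of rational functions of $\xi$.

By Cramer's rule, their reduced denominators divide every maximal minor. By Step 2 they are polynomials. Uniqueness under rescaling of $\xi$ shows that $\gamma$ has degree zero and $\eta$ has degree one. The last column gives $\eta^\top\xi=0$, so $\eta^\top=\xi^\top\Omega$ with $\Omega$ skew. Thus
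$$w_S=R_S^\top\gamma+\Omega z_S.\tag{5}$$

**Step 4: relations involving one intervention.** Suppose also that $w_S=0$ whenever $i\notin S$. For $S,S'$ not containing $i$, (5) and skewness give
$$\gamma^\top(R_Sz_{S'}+R_{S'}z_S)=0.$$

We claim that the vectors in parentheses span all vectors supported off $B_i$. By Step 1, it suffices to check this for one value of $Z$. By i), at least $m$ sets avoid $i$, and at least $m-(d-1)\ge b$ of them are not singletons. Choose their $z_{S'}$ so that the projections to each block span that block, and put $z_{\{k\}}=0$ for all $k$. The vectors $R_{\{k\}}z_{S'}$ then span block $k$ for each $k\ne i$, which proves the claim.

So $\gamma$ is supported on $B_i$, and (5) gives $\Omega z_S=0$ for at least $m$ sets $S$. Any $m$ columns of $Z$ are independent by Step 1, so $\Omega=0$. Conversely, since $N(\xi)y=0$, every $\gamma$ supported on $B_i$ gives a relation. The solutions of (3) over $\mathcal E$ are therefore exactly
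$$W_S=\gamma^\top R_SD,\qquad\gamma\text{ supported on }B_i.$$

**Step 5: assembly.** System (3) has coefficients in $\mathcal F$, so its solution space has a basis over $\mathcal F$. By Step 4, there is an invertible block-diagonal matrix $\Theta$ over $\mathcal E$ such that
$$A_S=\Theta R_SD\in\mathcal F^{m\times m},\qquad A=\Lambda D,\qquad\Lambda:=\Theta\sum_iR_{\{i\}}.\tag{6}$$
The matrix $\Lambda$ is also invertible and block diagonal.

Since $A_SA^{-1}=\Theta R_S\Lambda^{-1}$, the right side of (4) equals $(\Lambda K^\top\Theta^{-1})[S]$. Every pair lies in a member of $\mathcal S$, so $J=\Lambda K^\top\Theta^{-1}$ has all its entries in $\mathcal F$. The block determinants of $\Lambda$ and $\Theta$ cancel in (2), which now follows from (1).

Write $p_S=\Phi_S/\Delta$ with a common denominator that is nonzero in $\mathcal E$. Then $\Delta p_S=\Phi_S$ is a polynomial identity in the derivatives of $(u,v)$, so it holds for every feedback system. Two systems with equal training densities share $\Delta$ and $\Phi_S$. Their densities $p_S$ agree wherever $\Delta\ne0$, and by continuity they agree everywhere if that set is dense. $\Box$

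## C Proof of Theorem 3.3

In both designs, $d\ge2\kappa+2$. Let $\mathcal S_0=\mathcal S\setminus\{[d]\}$. Each set in $\mathcal S_0$ has a unique owner because $d>2\kappa$, so $|\mathcal S|=2m$. No set in $\mathcal S_0$ contains both $i$ and $i+\kappa+1$.

The family $\mathcal S_0\cup\{\emptyset\}$ is closed under taking subsets. This is clear for Design B. For Design A, encode a set by its owner and the odd integer $2n+1<4b$. Passing to a nonempty proper subset gives a smaller odd integer.

**Condition i).** Only the count needs proof. Among the $2m$ members of $\mathcal S_0\cup\{\emptyset\}$, deleting $i$ injects those containing $i$ into those avoiding it. The image misses $\{i+\kappa+1\}$. So at most $m-1$ of them contain $i$, and $[d]$ adds one.

**A degeneration.** Let $C$ have blocks $C_{ij}$ for $j\in\{i+1,\dots,i+\kappa\}$ and zeros elsewhere. Let $C^*$ have a single nonzero block, in position $(1,\kappa+2)$. Put
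$$K^\top=I-\epsilon C-C^*.$$

List $S\in\mathcal S_0$ as $s_1,\dots,s_k$ in cyclic order from its owner. Let $P_S$ have the single block $C_{s_1s_2}\cdots C_{s_{k-1}s_k}$ in position $(s_1,s_k)$, with the identity block when $k=1$. The matrix $K[S]$ is unitriangular in this order, so
$$R_S=\sum_{\emptyset\ne S'\subseteq S}\epsilon^{|S'|-1}P_{S'}.$$
For $\epsilon\ne0$, each $P_S$ with $S\in\mathcal S_0$ is thus a linear combination of the $R_{S'}$. Also, as $\epsilon\to0$,
$$R_{[d]}-\sum_iP_{\{i\}}\ \to\ C^*=:P_{[d]}.$$
We call $\kappa+2$ the last element of $[d]$.

Conditions ii) and iii) are open, imply linear independence, and are invariant under a change of basis. It therefore suffices to verify either one for the $P_S$. Each $P_S$ lies in the row block of its owner, so the verification splits by owner. Each owner imposes the nonvanishing of a polynomial, so we may use different parameter values for different owners.

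**Design B, condition ii).** Let $\Xi_j$ be row block $j$ of the $m\times2$ matrix $(\xi',\xi'')$. Owner $i$ contributes $\Xi_i$ and $2b_i-1$ products of a free block with $\Xi_j$, for distinct $j\ne i$. These can independently be made any rank-one $b_i\times2$ matrices, and in particular a basis.

**Design B, condition iii).** Here we use a $K$ for which all blocks of each $R_S[S]$ are nonzero. Suppose $\sum_S\lambda_S(\xi)R_S\xi\equiv0$.

Take $\xi$ supported on block $k$ and read row block $k+\kappa+1$. Only $[d]$ contributes, so $\lambda_{[d]}$ vanishes on block $k$. Hence $\lambda_{[d]}=0$.

The pairs in $\mathcal S_0$ form a triangle-free graph, because a signed sum of three odd offsets is nonzero and has size at most $3\kappa<d$. For an edge $\{i,j\}$, set $\xi=0$ on $i$ and its neighbours other than $j$, and read row block $i$. This shows that $\lambda_{\{i,j\}}$ involves only those blocks. By symmetry, it involves only $j$ and its neighbours other than $i$. These two sets are disjoint, so $\lambda_{\{i,j\}}=0$. Then $\lambda_{\{i\}}=0$ as well.

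This also covers Design A for $b=1$.

**Design A, condition ii).** Let $b\ge2$. Take every block of $C$ and $C^*$ to be diagonal with algebraically independent entries, and let $\tau_a$ collect their $a$-th diagonal entries. Fix an owner. The block of $P_S$ is $\operatorname{diag}(\pi_S(\tau_1),\dots,\pi_S(\tau_b))$ for distinct monomials $\pi_S$. Every square submatrix of $(\pi_S(\tau_a))_{a,S}$ is nonsingular, since the terms of its determinant are distinct monomials.

Group the owner's $2b$ sets into classes by their last element. The integers $n<2b$ with leading digit in position $j$ number at most $\min(2^{j-1},2b-2^{j-1})\le b$. So every class has at most $b$ members. The integers $0,1,2$ give three different classes, so at most one class has exactly $b$ members.

List the sets class by class. For $a=1,\dots,b$, put a one in $\xi'$ at coordinate $a$ of the last block of set number $a$. Do the same in $\xi''$ for set number $a+b$, and put zeros elsewhere. Sets $a$ and $a+b$ lie in different classes. The matrix with columns $(P_S\xi',P_S\xi'')$ therefore splits into one square submatrix of $(\pi_S(\tau_a))$ per class, and it is nonsingular.

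**Design A, condition iii).** Suppose $\sum_S\lambda_S(\xi)P_S\xi\equiv0$ over the owner's sets. Let $\xi_{ja}$ be coordinate $a$ of block $j$. Row $a$ reads
$$\sum_j\psi_{ja}(\xi)\,\xi_{ja}\equiv0,\qquad\psi_{ja}:=\sum_{S\text{ with last element }j}\pi_S(\tau_a)\lambda_S.$$
Hence $\psi_{ja}$ involves only the $a$-th coordinates of the blocks.

If class $j$ has $s<b$ members, then $\psi_{j1},\dots,\psi_{j,s+1}$ satisfy a linear relation whose coefficients are nonzero $s\times s$ minors. These forms involve disjoint variables, so they all vanish, and so do the $\lambda_S$ of that class. At most one class remains. For it, the displayed identity gives $\psi_{ja}=0$ for every $a$, and again $\lambda_S=0$.

**The case $d=m=3$.** Condition i) is immediate. Condition ii) follows as for Design B, with $\kappa=1$, $C^*=0$ and no set replaced.

For iii), let $\{i,j,k\}=\{1,2,3\}$. Row $i$ at $\xi_i=0$ reads
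$$\lambda_{\{i,j\}}K_{ji}\xi_j+\lambda_{\{i,k\}}K_{ki}\xi_k=0.$$
The three rows force $\lambda_{\{i,j\}}=t_k\xi_k$, with $t_kK_{ji}+t_jK_{ki}=0$. This system has determinant $\pm(K_{12}K_{23}K_{31}+K_{13}K_{32}K_{21})$, which is generically nonzero. So the forms for pairs vanish, and then so do those for singletons. $\Box$

## D Proof of Theorem 3.4

Let $L$ be the $t\times2m$ matrix with rows $\ell_{p_S}$, $S\in\Sigma_{\rm train}$. Let $\mathcal M$ be the left $\mathcal O$-module generated by its rows, and $\mathcal M^*$ the one generated by all $2^d$ rows $\ell_{p_S}$.

Differentiate a local formula with respect to the derivatives of $(u,v)$, at a point of its domain where these are algebraically independent over $\mathbb Q$. There, the gradient of $\partial_kp_S/p_S$ lies in the span of the gradients of the training densities and their derivatives. Ranks at such a point equal ranks over $\mathcal E$. Hence
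$$\partial_k\circ p_S^{-1}\ell_{p_S}\in\mathcal M\qquad\text{for all }k\text{ and }S.\tag{7}$$

**Part i): at least $2m$ regimes.** By (6), the entries of $A=\Lambda D$ have linearizations in $\mathcal M^*$. Let $a\in B_i$ and $j\ne i$. Row block $j$ of $A$ annihilates $\nabla u_a$. Linearizing this identity and inverting block $j$ of $\Lambda$ gives
$$D_c\,e_a\in\mathcal M^*\qquad(a\in B_i,\ c\notin B_i),\tag{8}$$
where $e_a\in\mathcal O^{2m}$ is the unit row for $u_a$. Exchanging $u$ and $v$ permutes the $p_S$. So (8) also holds for the unit row of $v_a$, with $\partial/\partial v_c$ in place of $D_c$.

Over the skew field of fractions of $\mathcal O$, (7) and (8) put all $2m$ unit rows in the row space of $L$. Thus $t\ge2m$.

**Part i): one more regime.** Suppose $t=2m$. Then $L$ is invertible over the skew field, and its rows are independent over $\mathcal O$.

Let $V_1,\dots,V_m$ be one of the commuting frames $\partial/\partial x$, $\partial/\partial u$ or $\partial/\partial v$, in any order. We claim that, for $f\in\mathcal O^{2m}$,
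$$V_1f\in\mathcal M\ \text{ and }\ V_2f\in\mathcal M\quad\Longrightarrow\quad f\in\mathcal M.\tag{9}$$
Write $V_1f=Q_1L$ and $V_2f=Q_2L$. Commutation and independence of the rows give $V_2Q_1=V_1Q_2$. Every operator has a unique expression $\sum_\alpha V^\alpha\circ c_\alpha$ with coefficients on the right. In this form, left multiplication by $V_j$ is multiplication by a polynomial variable. Hence $Q_1=V_1Q$ for some row $Q$. Then $V_1(f-QL)=0$, so $f=QL$, which proves (9).

Applying (9) to (7) gives $\mathcal M^*=\mathcal M$. A design as in Theorem 3.2 requires $2^d>2m\ge2d$, so $d\ge3$, and at least two coordinates lie outside each block. Applying (9) to (8) puts every unit row in $\mathcal M$. Thus $L^{-1}$ has entries in $\mathcal O$.

On the other hand, the rows of the cofactor matrix of a Jacobian are divergence-free. The first variation of each density is therefore a divergence:
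$$\delta p_S=\sum_{a,k}\partial_k\big(\operatorname{cof}(\partial g^\sigma/\partial x)_{ak}\,\delta g^\sigma_a\big).$$
So every entry of $L$ lies in the right ideal $\sum_k\partial_k\mathcal O$. Since $LL^{-1}=I$, this ideal contains $1$. That contradicts the uniqueness of the expression with coefficients on the right. Hence $t\ge2m+1$.

**Part ii).** If some regime is omitted, (7) is a nontrivial relation among the $2^d$ rows $\ell_{p_S}$. Rewrite it in terms of $\ell_{p_\emptyset}$ and the $\ell_{r_S}$. Lemma B.1, applied to all nonempty sets, then makes the vectors $R_S\xi$ linearly dependent over $\mathcal E(\xi)$.

To see that they are independent, take $K^\top=I-C$, where $C_{ij}$ is a diagonal matrix of indeterminates for $i<j$ and is zero otherwise. Let $\xi$ be the all-ones vector. As in Appendix C, a triangular change of basis replaces the $R_S$ by the path matrices $P_S$. The sets with least element $i$ number $2^{d-i}\le b$, and they contribute the independent vectors $(\pi_S(\tau_a))_{a\le b}$ in block $i$. This contradiction shows that no regime can be omitted. $\Box$
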